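\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cl}{Cl}
\newcommand{\Her}{\operatorname{Her}}
\newcommand{\Skew}{\operatorname{Skew}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\param}{\operatorname{par}}

\title{Limits on unitary canonical forms over Clifford algebras, and a parameter estimate for finite-dimensional real $*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gutin gave spectral theorems over the Clifford $*$-algebras $\cl_{p,q,r}(\R)$ with $r\le 1$ nilpotent generators. Keeping his involutions, we measure how much of these theorems can survive for arbitrary $r$. If $p-q\not\equiv1\pmod 4$, the number of entries of a self-adjoint $n\times n$ matrix that unitary similarity can be guaranteed to annihilate is $n^2/\binom{r}{\lfloor r/2\rfloor}+O(n)$. In the remaining case we find the leading term to within a factor of $2$. For all $n\ge3$ and $r\ge1$, the proportion of real parameters eliminated by the best semialgebraic canonical form is within absolute constant factors of $r^{-1/2}(3/2^{5/3})^r$. For large $r$, every such form must therefore retain almost all the parameters of the matrix. This is a case of a theorem about all finite-dimensional real $*$-algebras: the number of parameters that can be eliminated is given by a minimum over pairs of ideals, up to a factor which tends to $5/2$ as $n$ grows. We also find the exact leading term of the number of parameters of a generic infinitesimal matrix over $\cl_{p,q,r}(\R)$.
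\end{abstract}

\section{Introduction}

In this paper, we ask how far a self-adjoint matrix over a degenerate Clifford algebra can be simplified by unitary similarity. Gutin \cite{gutin} gives diagonal forms, or forms with $2\times2$ blocks, when there is at most one nilpotent generator. He observes that the singular value, Takagi and skew-Takagi decompositions are special cases. Such a theorem makes all but $O(n)$ entries of an $n\times n$ matrix vanish, and it leaves only $O(n)$ real parameters. Both achievements can be measured over any $*$-algebra, whether or not diagonalisation is possible there.

Write $s=2^{p+q}$ and $D=\binom r{\lfloor r/2\rfloor}$. Our results over $\cl_{p,q,r}(\R)$, with either of the involutions of \cite{gutin} extended to $r$ nilpotent generators, are these:
\begin{itemize}
\item \emph{Zeros.} There are matrices in which at most $n(n+1)/D$ off-diagonal entries can be annihilated. If $p-q\not\equiv1\pmod4$, a staircase form annihilates $n^2/D-O(n)$ entries of every matrix. Otherwise it guarantees $n^2/(2D)-O(n)$ (theorem \ref{zeros}).
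\item \emph{Parameters of a generic infinitesimal matrix.} There are $\frac12s(D-1)n^2+O(n)$ of them (theorem \ref{generic-clifford}).
\item \emph{Parameters of all matrices.} For every $n\ge3$, the best semialgebraic canonical form eliminates a proportion of the parameters lying between $\frac15\beta_r$ and $12\beta_r$, where $\beta_r=2^{-r}\binom r{\lfloor r/3\rfloor}$ (theorem \ref{all-clifford}). The order of $\beta_r$ is $r^{-1/2}\theta^r$, with $\theta=3/2^{5/3}=0.9449\ldots$.
\end{itemize}
Notice that $D=1$ exactly when $r\le1$, which is the range treated in \cite{gutin}.

The third item comes from theorem \ref{main}, which holds for every finite-dimensional real $*$-algebra. In \cite{gutin} the classical decompositions arise from matrices with entries in an ideal, and \cite{gutin-conj} makes this a general correspondence. Theorem \ref{main} says that, up to a constant factor, ideals also decide how many parameters a canonical form can eliminate.

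The closest earlier results that we know concern matrices which are linear in the nilpotent generators. Classifying these is a problem about tuples of ordinary matrices under a classical group \cite[Theorem A]{thesis}. Problems of this kind are usually wild \cite{sergeichuk}, and it is noted in \cite[Section 1.2]{thesis} that the number of parameters is then quadratic in $n$. The bare failure of diagonalisation for $r\ge2$ is therefore not new. However, the linear matrices make up only about $r/2^r$ of the dimension of the space of self-adjoint matrices. We show that the proportion of parameters which must be kept tends to $1$, and we find the rate to within a constant factor.

Our tools come mostly from the theory of tensor ranks. The construction with two ideals is the usual bound on the slice rank of an algebra \cite{bccgu}, which grew out of work on cap sets \cite{clp,eg}. The constant $2\theta$ is familiar from the sunflower problem \cite{ns}. The converse combines a tangent space argument of Cohen and Moshkovitz \cite{cm} with ideas of Kempf \cite{kempf} and Derksen \cite{derksen}. We credit other borrowed steps where they occur. We use neither the theorems of \cite{gutin} nor its conjecture on the uniqueness of decompositions.

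\subsection{Preliminary definitions}

Throughout, a $*$-algebra $A$ is a finite-dimensional, associative, unital real algebra with an $\R$-linear involution. We write $\Her_n(A)$, $\Skew_n(A)$ and $U_n(A)$ for the $n\times n$ matrices satisfying $H^*=H$, $X^*=-X$ and $U^*=U^{-1}$ respectively. Unitary similarity is the action $H\mapsto UHU^*$ of $U_n(A)$. The Lie algebra of $U_n(A)$ is $\Skew_n(A)$, and it acts by $[X,H]=XH-HX$.

For a subspace $V=V^*$ of $A$, we write $\Her_n(V)$ and $\Skew_n(V)$ for the matrices as above with entries in $V$. Counting the entries on and above the diagonal shows that both spaces satisfy
\begin{equation}\label{count}
\binom n2\dim V\le\dim\le\binom{n+1}2\dim V,\qquad \codim\le\binom{n+1}2\dim A/V,
\end{equation}
the codimension being taken in $\Her_n(A)$ or $\Skew_n(A)$.

A product $VW$ of subspaces is the span of the products of their elements. Ideals are two-sided unless we say otherwise, and include $0$ and $A$. A \emph{$*$-ideal} satisfies $I^*=I$. An ideal is \emph{characteristic} if it is preserved by every $*$-automorphism of $A$. Constants in $O(n)$ may depend on the algebra and the ideal in question.

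The algebra $\cl_{p,q,r}(\R)$ has pairwise anticommuting generators $e_1,\dots,e_{p+q}$, $\delta_1,\dots,\delta_r$. Of the $e_i$, there are $p$ with square $1$ and $q$ with square $-1$, and each $\delta_i^2=0$. We fix either sign $\eta=\pm1$ and use the involution
\[
e_i^*=e_i^{-1},\qquad \delta_i^*=\eta\delta_i.
\]
Let $S=\cl_{p,q,0}(\R)$, which has dimension $s$. For $T\subseteq\{1,\dots,r\}$, let $\delta_T$ be the product of the $\delta_i$ with $i\in T$, in increasing order. The algebra is the direct sum of the spaces $S\delta_T$, and we grade it by $|T|$. Let $J$ be the ideal generated by the $\delta_i$, with $J^0$ the whole algebra. Following \cite{gutin}, we call a matrix \emph{infinitesimal} if its entries lie in $J$. Put
\[
f(a)=\sum_{0\le i<a}\binom ri,
\]
so that $f(a)=0$ for $a\le0$. Then $J^a$ has codimension $sf(a)$ and dimension $sf(r+1-a)$.

\section{Two small examples, and where the parameters come from}

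We preview the counting over $\cl_{0,0,r}(\R)$ with $\eta=1$. In this section, dimensions are measured in units of $n^2/2$, and terms of order $n$ are ignored.

\subsection{Two nilpotent generators}

Take $H=B_1\delta_1+B_2\delta_2$, with $B_1$ and $B_2$ real symmetric. If the unitary $U$ has degree $0$ part $Q$, then $Q$ is orthogonal, and the degree $1$ part of $UHU^*$ is $QB_1Q^T\delta_1+QB_2Q^T\delta_2$. The pair $(B_1,B_2)$ has two units of parameters and $Q$ has one, so at least one unit survives. Annihilating a symmetric pair of entries imposes two equations on $Q$. We should thus expect to annihilate at most half of the entries.

\subsection{Five nilpotent generators}

The graded pieces now have dimensions $1,5,10,10,5,1$. Homogeneous matrices can therefore supply at most $10$ units of parameters.

Let $H$ instead be any member of $\Her_n(J^2)$, a space of $26$ units. The map $X\mapsto[X,H]$ sends $\Skew_n(J^2)$, of codimension $6$ units, into $\Her_n(J^4)$, of dimension $6$ units. Its rank, which is the dimension of the orbit of $H$, is at most $12$ units. At least $14$ units survive.

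For large $r$ the same argument is best run with $J^a$, where $a$ is near $r/3$. Most of our work goes into showing that no family of matrices, linear or not, does substantially better.

\section{What we count for general $*$-algebras, and the main estimate}

\begin{definition}
Let $Y\subseteq\Her_n(A)$ be nonempty, semialgebraic, and closed under unitary similarity. A \emph{semialgebraic canonical form} for $Y$ is a semialgebraic subset of $Y$ which meets every orbit in $Y$. The \emph{number of parameters} $\param(Y)$ is the least dimension of such a subset. The \emph{number of parameters that can be eliminated} is
\[
\gamma_n(A)=\dim\Her_n(A)-\param(\Her_n(A)).
\]
\end{definition}

We do not require the representative of an orbit to be unique. The proof of lemma \ref{strata} shows that requiring it would not change these numbers.

\begin{definition}
Let
\[
\sigma(A)=\min_{I,K}\bigl(\dim A/I+\dim A/K+\dim(IK+KI)\bigr),
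\]
where $I$ and $K$ range over the characteristic $*$-ideals of $A$.
\end{definition}

\begin{theorem}\label{main}
For every $*$-algebra $A$ and every $n\ge3$,
\[
\frac25\binom n2\sigma(A)\le\gamma_n(A)\le\binom{n+1}2\sigma(A).
\]
The same holds if the minimum defining $\sigma(A)$ is taken over all $*$-ideals.
\end{theorem}

\begin{example}
We have $\sigma(\R)=1$, and the real spectral theorem gives $\gamma_n(\R)=\binom n2$.
\end{example}

We first express the number of parameters through ranks. For $H\in\Her_n(A)$, let $\rho(H)$ be the rank of the real-linear map
\[
\Skew_n(A)\to\Her_n(A),\qquad X\mapsto[X,H].
\]
The orbit map $U\mapsto UHU^*$ has constant rank $\rho(H)$, so $\rho(H)$ is the dimension of the orbit of $H$.

\begin{lemma}\label{strata}
Let $Y_j=\{H\in Y:\rho(H)=j\}$. Then $\param(Y)=\max_j(\dim Y_j-j)$, the maximum being over the nonempty $Y_j$. In particular, for $Y=\Her_n(A)$,
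\begin{equation}\label{gamma}
\gamma_n(A)=\min_j(\codim Y_j+j).
\end{equation}
\end{lemma}
\begin{proof}
Let $C$ be a semialgebraic canonical form for $Y$. Consider the pairs $(H',H)$ with $H'\in C\cap Y_j$ and $H$ in the orbit of $H'$. They form a semialgebraic set of dimension $\dim(C\cap Y_j)+j$, and the second projection maps this set onto $Y_j$. Hence $\dim(C\cap Y_j)\ge\dim Y_j-j$.

Equality holds for every $j$ if $C$ meets each orbit exactly once, because the projection is then bijective. Such a $C$ exists, since every semialgebraic equivalence relation has a semialgebraic set of representatives. For this fact and the dimension formulas, see \cite[Chapters 4 and 6]{vdd}.
\end{proof}

\begin{remark}
The lemma identifies $\param$ with what is usually called the modality of a group action. The right side of \eqref{gamma} is a real version of the geometric rank \cite{kmz} of the commutator map.
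\end{remark}

\section{Replacing arbitrary subspaces by invariant ones}

This section concerns an arbitrary trilinear form $\tau:V_1\times V_2\times V_3\to\R$ on finite-dimensional real spaces. A \emph{symmetry} of $\tau$ is a triple of invertible linear maps $g_i:V_i\to V_i$ with $\tau(g_1x,g_2y,g_3z)=\tau(x,y,z)$.

The proof of the next lemma relaxes subspaces to weighted flags, as in Derksen's $G$-stable rank \cite{derksen}. It then uses Kempf's convexity argument \cite{kempf} to single out one triple of flags.

\begin{lemma}\label{symmetrise}
Suppose that $\tau$ vanishes on $L_1\times L_2\times L_3$, where $L_i\subseteq V_i$ is a subspace of codimension $\alpha_i$. Then $\tau$ vanishes on a product of subspaces $L_1'\times L_2'\times L_3'$ which is preserved by every symmetry of $\tau$, and for which
\[
\sum_i\codim L_i'\le\tfrac52\alpha_1+\tfrac54\alpha_2+\tfrac54\alpha_3.
\]
\end{lemma}
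\begin{proof}
Call $\omega:V\to[0,\infty)$ a \emph{weighting} if there is a basis $(b_k)$ of $V$, said to be \emph{adapted} to $\omega$, such that
\[
\omega\Bigl(\sum_kx_kb_k\Bigr)=\max\{\omega(b_k):x_k\ne0\},\qquad\omega(0)=0.
\]
The sets $\{\omega\le t\}$, for $t\ge0$, form a flag of subspaces. A basis is adapted exactly when each of these subspaces is spanned by part of it. The multiset of numbers $\omega(b_k)$ thus depends only on $\omega$, and we may put
\[
|\omega|=\sum_k\omega(b_k),\qquad\|\omega\|^2=\sum_k\omega(b_k)^2.
\]
Any two flags in a vector space have a common adapted basis, and hence so do any two weightings.

Let $\mathcal C$ be the set of triples of weightings $\omega_i$ of $V_i$ such that $|\omega_i|\le\alpha_i$ and
\begin{equation}\label{cover}
\tau(x,y,z)\ne0\ \Longrightarrow\ \omega_1(x)+\omega_2(y)+\omega_3(z)\ge1.
\end{equation}
This set is nonempty: take $\omega_i$ to be $0$ on $L_i$ and $1$ elsewhere. By trilinearity, it is enough to check \eqref{cover} on the vectors of adapted bases.

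\textbf{There is a unique member of $\mathcal C$ minimising $\sum_i\|\omega_i\|^2$.} Fix a basis of each $V_i$. The members of $\mathcal C$ to which these bases are adapted are described by their values on the basis vectors. These values range over a compact convex polytope, possibly empty. The polytope depends only on which coefficients of $\tau$ are nonzero in the chosen bases. Only finitely many polytopes arise, so the minimum is attained.

Given two minimisers, choose bases adapted to both. They then lie in one polytope, on which the sum of squares is strictly convex. So they are equal.

Let $(\omega_1,\omega_2,\omega_3)$ be the minimiser. Composing it with a symmetry gives another minimiser. Therefore $\omega_i\circ g_i=\omega_i$ for every symmetry.

\textbf{Suitable sublevel sets have small codimension.} Put $(\lambda_1,\lambda_2,\lambda_3)=(\frac25,\frac45,\frac45)$. These are the sides of a triangle, so there are unit vectors $u_i\in\R^3$ with $\sum_i\lambda_iu_i=0$. Choose $\xi$ uniformly on the unit sphere of $\R^3$, and put
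\[
t_i=\tfrac12\lambda_i\bigl(1+\langle\xi,u_i\rangle\bigr).
\]
Then $t_1+t_2+t_3=1$. By Archimedes' theorem on the area of spherical zones, $t_i$ is uniform on $[0,\lambda_i]$.

Almost surely each $t_i$ is positive, and then $L_i'=\{x:\omega_i(x)<t_i\}$ is a subspace preserved by all symmetries. By \eqref{cover}, $\tau$ vanishes on $L_1'\times L_2'\times L_3'$. The codimension of $L_i'$ is the number of vectors $b$ of an adapted basis with $\omega_i(b)\ge t_i$. Its expectation is at most $|\omega_i|/\lambda_i\le\alpha_i/\lambda_i$. Some $\xi$ therefore gives the required bound.
\end{proof}

\section{Proving the parameter estimate for general $*$-algebras}

The first lemma is the argument of our second example.

\begin{lemma}\label{small-orbits}
If $I$ and $K$ are $*$-ideals and $H\in\Her_n(I)$, then
\[
\rho(H)\le\binom{n+1}2\bigl(\dim A/K+\dim(IK+KI)\bigr).
\]
\end{lemma}
\begin{proof}
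The map $X\mapsto[X,H]$ sends $\Skew_n(K)$ into $\Her_n(IK+KI)$. Its rank is at most the codimension of the first space plus the dimension of the second. Now use \eqref{count}.
\end{proof}

The second lemma is the tangent space argument of \cite[Proposition 3.4]{cm}, carried out over the reals.

\begin{lemma}\label{tangent}
There are integers $\alpha,j\ge0$ with $\alpha+j=\gamma_n(A)$, and subspaces $L_1,W\subseteq\Her_n(A)$ and $L_2\subseteq\Skew_n(A)$, such that
\[
\codim L_1=\alpha,\qquad\codim L_2=\dim W=j,\qquad[L_2,L_1]\subseteq W.
\]
\end{lemma}
\begin{proof}
Let $j$ attain the minimum in \eqref{gamma}, and put $\alpha=\codim Y_j$. The semialgebraic set $Y_j$ contains a smooth submanifold of codimension $\alpha$ in $\Her_n(A)$. Choose $H$ on it, and let $L_1$ be its tangent space at $H$. Let $L_2$ and $W$ be the kernel and image of $X\mapsto[X,H]$. The dimensions are as stated.

Take $\dot H\in L_1$ and $X\in L_2$. Choose a smooth curve $H(t)$ in the submanifold with $H(0)=H$ and $H'(0)=\dot H$. The maps $[\,\cdot\,,H(t)]$ have constant rank, so their kernels form a smooth vector bundle. There is thus a smooth curve $X(t)$ in $\Skew_n(A)$ with $X(0)=X$ and $[X(t),H(t)]=0$. Differentiating gives $[X,\dot H]=-[X'(0),H]\in W$.
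\end{proof}

The third lemma turns invariant spaces of matrices into ideals. For $i\ne j$, $x\in A$ and a sign $\epsilon$, let $E^\epsilon_{ij}(x)$ have $x$ in position $(i,j)$, $\epsilon x^*$ in position $(j,i)$, and zeros elsewhere. Multiplying out gives
\begin{equation}\label{bracket}
[E^-_{12}(y),E^\epsilon_{23}(x)]=E^\epsilon_{13}(yx).
\end{equation}

\begin{lemma}\label{ideal}
Let $n\ge3$. Let $L$ be a subspace of $\Her_n(A)$, with $\epsilon=+$, or of $\Skew_n(A)$, with $\epsilon=-$. Suppose that $L$ is preserved by unitary similarity, and by the entrywise action of every $*$-automorphism of $A$. Then there is a characteristic $*$-ideal $I$ such that
\[
L=L_0\oplus\bigoplus_{i<j}E^\epsilon_{ij}(I),
\]
where $L_0$ consists of diagonal matrices. In particular,
\[
\dim L\ge\binom n2\dim I,\qquad\codim L\ge\binom n2\dim A/I.
\]
\end{lemma}
\begin{proof}
The unitary matrices $\operatorname{diag}(\pm1,\dots,\pm1)$ act trivially on diagonal matrices. They act on the spaces $E^\epsilon_{ij}(A)$, for $i<j$, by distinct nontrivial characters. Hence $L$ is the direct sum of a space of diagonal matrices and spaces $E^\epsilon_{ij}(I_{ij})$ with $i<j$, where
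\[
I_{ij}=\{x\in A:E^\epsilon_{ij}(x)\in L\}.
\]
Permutation matrices are unitary, so $I_{ij}$ is the same space $I$ for all ordered pairs $i\ne j$. Since $E^\epsilon_{ji}(x)=E^\epsilon_{ij}(\epsilon x^*)$, we have $I^*=I$.

Differentiating the action of $U_n(A)$ gives $[\Skew_n(A),L]\subseteq L$. By \eqref{bracket}, $I$ is a left ideal, and so it is a $*$-ideal. It is characteristic by the last hypothesis on $L$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
We prove the upper bound for all $*$-ideals, and the lower bound with characteristic ones. This gives both versions of the theorem.

\textbf{The upper bound.} Let $I$ and $K$ be $*$-ideals. One of the finitely many sets $Y_j$ meets $\Her_n(I)$ in a set of dimension $\dim\Her_n(I)$. For this $j$, \eqref{count} gives $\codim Y_j\le\binom{n+1}2\dim A/I$, while lemma \ref{small-orbits} bounds $j$. Add the two bounds and use \eqref{gamma}.

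\textbf{The lower bound.} Consider the trilinear form
\[
\tau(H,X,\varphi)=\varphi([X,H]),
\]
where $H\in\Her_n(A)$, $X\in\Skew_n(A)$, and $\varphi$ is a linear functional on $\Her_n(A)$. Unitary similarities and $*$-automorphisms of $A$ give symmetries of $\tau$, acting on $\varphi$ by the dual action. By lemma \ref{tangent}, $\tau$ vanishes on $L_1\times L_2\times W^\perp$, where $W^\perp$ is the annihilator of $W$. The three codimensions are $\alpha,j,j$.

Apply lemma \ref{symmetrise}, and let $W'\subseteq\Her_n(A)$ be the annihilator of the resulting $L_3'$. Then $[L_2',L_1']\subseteq W'$ and
\[
\codim L_1'+\codim L_2'+\dim W'\le\tfrac52(\alpha+j)=\tfrac52\gamma_n(A).
\]
Lemma \ref{ideal} applies to $L_1'$, $L_2'$ and $W'$. Call the resulting characteristic $*$-ideals $I$, $K$ and $N$. By \eqref{bracket} we have $KI\subseteq N$, and taking adjoints gives $IK\subseteq N$. Therefore
\[
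\binom n2\sigma(A)\le\binom n2\bigl(\dim A/I+\dim A/K+\dim N\bigr)\le\tfrac52\gamma_n(A).\qedhere
\]
\end{proof}

\section{Generic matrices with entries in an ideal}

For a generic matrix over a given ideal, there is a different lower bound on the dimension of the orbit. Over Clifford algebras it will match lemma \ref{small-orbits} with no loss of a constant factor.

\begin{definition}
Let $I$ be a $*$-ideal. Call $H\in\Her_n(I)$ \emph{generic} if it maximises $\rho$ on $\Her_n(I)$. The generic matrices form a dense, Zariski-open, invariant subset of $\Her_n(I)$. We write $\nu_n(I)$ for its number of parameters.
\end{definition}

By lemma \ref{strata},
\begin{equation}\label{nu}
\nu_n(I)=\dim\Her_n(I)-\max_{H\in\Her_n(I)}\rho(H).
\end{equation}

We need the following known fact. It equates two descriptions of non-commutative rank: one by subspaces \cite{fr}, and one by block matrices \cite{iqs} (see also \cite[Lemma 1.8]{dm}).

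\begin{lemma}\label{ncrank}
Let $\mathcal X$ be a linear space of endomorphisms of a finite-dimensional real vector space $E$. For some $m\ge1$, there is an $m\times m$ block matrix with blocks in $\mathcal X$ whose rank is
\[
m\cdot\min_{V}(\dim E/V+\dim\mathcal XV),
\]
where $V$ ranges over the subspaces of $E$.
\end{lemma}

\begin{proposition}\label{large-orbits}
Let $I$ be a characteristic $*$-ideal. Let $\kappa$ be the minimum of $\dim A/K+\dim IK$ over the characteristic ideals $K$. Then
\[
\max_{H\in\Her_n(I)}\rho(H)\ge\tfrac12\kappa n^2-O(n).
\]
\end{proposition}
\begin{proof}
\textbf{The minimum over all subspaces is also $\kappa$.} For a subspace $V\subseteq A$, put $\phi(V)=\dim A/V+\dim IV$. Since $I(V+V')=IV+IV'$ and $I(V\cap V')\subseteq IV\cap IV'$, we have
\[
\phi(V+V')+\phi(V\cap V')\le\phi(V)+\phi(V').
\]
A sum of minimisers is thus a minimiser, and there is a largest one. The function $\phi$ is unchanged by $*$-automorphisms, and by multiplying $V$ on either side by a unit of $A$. These operations therefore preserve the largest minimiser. The units span $A$, so the largest minimiser is a characteristic ideal.

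\textbf{Some self-adjoint block acts with large rank.} Apply lemma \ref{ncrank} to the left multiplications by elements of $I$ on $E=A$. We obtain an $m\times m$ matrix $M$ over $I$ which acts on $A^m$ with real rank at least $m\kappa$. This is a nonempty Zariski-open condition on $M$, so we may assume that it holds for both $M$ and $M^*$. Put $h=2m$ and
\[
B=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}\in\Her_h(I).
\]
The map $Z\mapsto BZ$ on $h\times h$ matrices over $A$ has rank at least $h^2\kappa$.

\textbf{A direct sum of general blocks has a large orbit.} Consider the pairs $(B',B'')\in\Her_h(I)^2$ for which $Z\mapsto ZB''-B'Z$ has rank at least $h^2\kappa$. They form a Zariski-open set, which contains $(B,0)$. Put $k=\lfloor n/h\rfloor$. We can choose $B_1,\dots,B_k$ so that every pair $(B_i,B_j)$ with $i<j$ lies in this set.

Let $H=B_1\oplus\dots\oplus B_k\oplus0$, of size $n$. The blocks $X_{ij}$ of a skew-adjoint $X$, for $i<j\le k$, can be chosen independently. The corresponding block of $[X,H]$ is $X_{ij}B_j-B_iX_{ij}$. Hence $\rho(H)\ge\binom k2h^2\kappa$. As $h$ does not depend on $n$, this is the claim.
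\end{proof}

\section{Parameter counts for $\cl_{p,q,r}(\R)$ (for both involutions)}

From now on $A=\cl_{p,q,r}(\R)$. To apply the previous sections, we only need to list its characteristic ideals.

\begin{lemma}\label{characteristic}
The characteristic ideals of $A$ are the $*$-ideals $J^a$, for $0\le a\le r+1$.
\end{lemma}
\begin{proof}
The ideal $J$ is nilpotent and $A/J\cong S$ is semisimple. So $J$ is the radical, and its powers are characteristic.

Conversely, let $I\ne0$ be characteristic. Changing the signs of any of the generators is a $*$-automorphism. The group of sign changes acts on the basis monomials by distinct characters, so $I$ is spanned by monomials. Take one of least degree $a$. The $e_i$ are invertible, so $\delta_T\in I$ for some $T$ of size $a$. Permuting the $\delta_i$ is also a $*$-automorphism, so this holds for every $T$ of size $a$. Thus $I=J^a$.
\end{proof}

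Put
\[
\sigma_r=\min_{a+b+c=r+1}\bigl(f(a)+f(b)+f(c)\bigr),\qquad\beta_r=2^{-r}\binom r{\lfloor r/3\rfloor}.
\]
Here and below, $a,b,c$ are nonnegative integers.

\begin{theorem}\label{all-clifford}
For all $p,q,r\ge0$ and $n\ge3$,
\[
\frac25\binom n2s\sigma_r\le\gamma_n(A)\le\binom{n+1}2s\sigma_r,
\qquad\text{and}\qquad
\frac{\beta_r}5\le\frac{\gamma_n(A)}{\dim\Her_n(A)}\le12\beta_r.
\]
For $r\ge1$, the last ratio is therefore within absolute constant factors of $r^{-1/2}(3/2^{5/3})^r$.
\end{theorem}
\begin{proof}
For $I=J^a$ and $K=J^b$, the expression defining $\sigma(A)$ is
\[
s\bigl(f(a)+f(b)+f(r+1-a-b)\bigr).
\]
If $a+b>r+1$, we can lower $a$ or $b$ without increasing it. By lemma \ref{characteristic}, $\sigma(A)=s\sigma_r$, and theorem \ref{main} gives the first pair of inequalities.

Let $k=\lfloor r/3\rfloor$. If $a+b+c=r+1$, one of the three numbers is at least $k+1$. Hence $\sigma_r\ge\binom rk$. We can also choose all three to be at most $k+1$. For $1\le i\le k$ we have $\binom r{i-1}\le\frac12\binom ri$, so $f(k+1)\le2\binom rk$. Hence $\sigma_r\le6\binom rk$.

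The second pair of inequalities now follows from \eqref{count}, because $\dim A=2^rs$ and $\binom{n+1}2\le2\binom n2$ for $n\ge3$. The last sentence is Stirling's formula.
\end{proof}

\begin{theorem}\label{generic-clifford}
For $0\le a\le r+1$,
\[
\nu_n(J^a)=\frac{sn^2}2\Bigl(2^r-f(a)-\min_{b+c=r+1-a}\bigl(f(b)+f(c)\bigr)\Bigr)+O(n).
\]
In particular, the generic infinitesimal self-adjoint matrices have
\[
\nu_n(J)=\tfrac12s(D-1)n^2+O(n)
\]
parameters.
\end{theorem}
\begin{proof}
By lemma \ref{characteristic}, the number $\kappa$ of proposition \ref{large-orbits} for $I=J^a$ is
\[
\kappa=s\min_{b+c=r+1-a}\bigl(f(b)+f(c)\bigr).
\]
Since $J^aJ^b=J^bJ^a$, lemma \ref{small-orbits} with a minimising $K=J^b$ matches that proposition. The maximum of $\rho$ on $\Her_n(J^a)$ is thus $\frac12\kappa n^2+O(n)$. Substitute this into \eqref{nu}. For $a=1$, use $f(1)=1$ and $f(b)+f(r-b)=2^r-\binom rb$.
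\end{proof}

The case $a=1$, $p=q=0$ of the value of $\kappa$ is closely related to a result of Derksen and Makam \cite[Corollary 1.16]{dm}: multiplication by vectors between consecutive exterior powers has full non-commutative rank.

\begin{example}
In units of $sn^2/2$, and up to $O(n)$, the two theorems give the following numbers of parameters.
\[
\begin{array}{l|rrrrrrrrr}
r&0&1&2&3&4&5&6&7&8\\\hline
\text{before any reduction: }2^r&1&2&4&8&16&32&64&128&256\\
\text{generic infinitesimal: }D-1&0&0&1&2&5&9&19&34&69\\
\text{all matrices, at least: }2^r-\sigma_r&0&0&1&2&5&14&28&62&145
\end{array}
\]
As $r$ grows, $(D-1)/2^r$ tends to $0$, while $(2^r-\sigma_r)/2^r$ tends to $1$. The case $a=0$ of theorem \ref{generic-clifford} shows that generic members of the whole space $\Her_n(A)$ have only $O(n)$ parameters, whatever $r$ is.
\end{example}

\section{A staircase form for $\cl_{p,q,r}(\R)$, and the number of zeros}

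We finish with a replacement for diagonalisation, and show that its number of zeros is essentially the best possible.

\begin{definition}
Let $z_n(A)$ be the largest integer such that every $H\in\Her_n(A)$ is unitarily similar to a matrix with at least $z_n(A)$ zero entries off the diagonal. Put
\[
g=\begin{cases}D&\text{if }p-q\not\equiv1\pmod4,\\2D&\text{if }p-q\equiv1\pmod4.\end{cases}
\]
\end{definition}

The two cases come from the classification of real Clifford algebras. In the first, $S$ is simple. In the second, it is a product of two simple algebras, each of dimension $s/2$.

The next lemma follows the link between generators of ideals and Sperner theory, which is known for commutative Artinian rings \cite{watanabe}.

\begin{lemma}\label{generators}
Every left ideal $L$ of $A$ can be generated by $g$ elements.
\end{lemma}
\begin{proof}
Order the subsets $T$ by the integer $\sum_{i\in T}2^i$. For a subspace $V\subseteq A$, let $\ell_T(V)$ be the dimension of the space of those $x\in S$ for which $V$ contains an element
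\[
x\delta_T+(\text{terms belonging to later subsets}).
\]
Then $\sum_T\ell_T(V)=\dim V$.

Let $i\notin T$. Left multiplication by $\delta_i$ maps $S\delta_T$ bijectively to $S\delta_{T\cup\{i\}}$. It sends terms later than $T$ either to zero or to terms later than $T\cup\{i\}$. Hence
\[
\ell_{T\cup\{i\}}(JL)\ge\ell_T(L).
\]
The subsets of $\{1,\dots,r\}$ can be partitioned into $D$ chains $T_0\subset\dots\subset T_m$, in which each step adds one element \cite{btk}. Along one chain, the last inequality gives
\[
\sum_{h=0}^m\bigl(\ell_{T_h}(L)-\ell_{T_h}(JL)\bigr)\le\ell_{T_m}(L)\le s.
\]
Summing over the chains, $\dim L/JL\le sD$.

By the description of $S$ above, every $S$-module of dimension at most $sD$ is a quotient of $S^g$. So $L/JL$ has $g$ generators. Since $J$ is nilpotent, their lifts generate $L$.
\end{proof}

We now obtain a substitute for a Householder reflection.

\begin{lemma}\label{householder}
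Let $m\ge g$. For every column $v\in A^m$, there is $U\in U_m(A)$ such that $Uv$ vanishes outside its first $g$ coordinates.
\end{lemma}
\begin{proof}
\textbf{An invertible matrix can do this.} Let $w_1,\dots,w_g$ generate the left ideal $\sum_iAv_i$, and let $w\in A^m$ have entries $w_1,\dots,w_g,0,\dots,0$. Then $v=Bw$ and $w=Cv$ for some $B,C$ in $\mathcal R=M_m(A)$. In particular $(1-CB)w=0$.

We use Bass's theorem \cite[(20.9)]{lam}: if $\mathfrak b$ is a left ideal of a semilocal ring $\mathcal R$, and $\mathcal RB+\mathfrak b=\mathcal R$, then $B+\mathfrak b$ contains a unit. Finite-dimensional algebras are semilocal. Taking $\mathfrak b=\mathcal R(1-CB)$ gives an invertible $G$ with $Gw=Bw=v$.

\textbf{Columns of invertible matrices can be normalised.} Make the monomials an orthonormal basis of $S$. Left multiplication by $e_i$ is then orthogonal, and $e_i^*=e_i^{-1}$. So the left regular representation of $S$ turns $*$ into the transpose.

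Let $x$ be a column of an invertible matrix over $A$, with degree $0$ part $x_0$. As $x_0$ has a left inverse, $x_0^*x_0$ is positive definite in this representation. Since $J$ is nilpotent, the minimal polynomial of $x^*x$ has the same roots as that of $x_0^*x_0$, and these are positive. Hermite interpolation of $t^{-1/2}$ gives a real polynomial $u$ in $x^*x$ with $u\,x^*x\,u=1$. The element $u$ is self-adjoint and invertible, and $(xu)^*(xu)=1$.

\textbf{The matrix can be made unitary.} We can now run the Gram--Schmidt process on the columns of $G$. Each step multiplies on the right by an invertible upper triangular matrix, so the next column can always be normalised. We obtain $G=QR$, with $Q$ unitary and $R$ upper triangular. Then $Q^*v=Rw$ vanishes outside its first $g$ coordinates.
\end{proof}

The upper bound in the next theorem is a dimension count, of a kind familiar for zero patterns of complex matrices \cite{dj}.

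\begin{theorem}\label{zeros}
Every $H\in\Her_n(A)$ is unitarily similar to a matrix whose $(i,j)$ and $(j,i)$ entries vanish whenever $i>gj+1$. Moreover,
\[
\frac{(n-1)^2}{g}-(n-1)\le z_n(A)\le\frac{n(n+1)}D.
\]
In particular, if $p-q\not\equiv1\pmod4$, then
\[
z_n(A)=\frac{n^2}{\binom r{\lfloor r/2\rfloor}}+O(n).
\]
\end{theorem}
\begin{proof}
\textbf{The staircase form.} Treat the columns $j=1,2,\dots$ in turn, for as long as $gj+1<n$. At step $j$, put $t=g(j-1)+1$, so that $t\ge j$. Apply lemma \ref{householder} to the last $n-t$ entries of column $j$, and conjugate the matrix by $1_t\oplus U$.

The multiplication on the right does not affect the first $t$ columns. The multiplication on the left does not affect the columns before $j$, since they already vanish below row $t$. It makes column $j$ vanish below row $t+g=gj+1$. Self-adjointness gives the zeros above the diagonal.

\textbf{The lower bound.} Write $n-1=gk+\ell$, with $0\le\ell<g$. The number of zeros just produced is
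\[
2\sum_{j=1}^k(n-1-gj)=\frac{(n-1)^2}g-(n-1)+\frac{\ell(g-\ell)}g.
\]

\textbf{The upper bound.} Let $V$ be the homogeneous part of $A$ of degree $\lfloor r/2\rfloor$. It satisfies $V^*=V$ and has dimension $sD$. Let $H\in\Her_n(V)$ and $U\in U_n(A)$. The part of $UHU^*$ of that degree is $U_0HU_0^*$, where $U_0\in U_n(S)$ is the degree $0$ part of $U$.

Fix a set of $m$ positions above the diagonal. The matrices in $\Her_n(V)$ which vanish there form a subspace $Z$ of codimension $msD$. If some $UHU^*$ vanishes at these positions, then $H$ lies in the image of
\[
U_n(S)\times Z\to\Her_n(V),\qquad(U_0,H')\mapsto U_0^*H'U_0.
\]
By \eqref{count}, $\dim U_n(S)\le s\binom{n+1}2$. If $mD>\binom{n+1}2$, the image is therefore a semialgebraic set of positive codimension.

There are finitely many sets of positions, so some $H\in\Her_n(V)$ avoids all these images. Every matrix unitarily similar to this $H$ has at most $\binom{n+1}2/D$ zeros above the diagonal, and the same number below it.
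\end{proof}

\begin{remark}
Two constants remain undetermined. When $p-q\equiv1\pmod4$, theorem \ref{zeros} places the leading coefficient of $z_n(A)$ only between $1/(2D)$ and $1/D$. Theorem \ref{all-clifford} places the limit points of $\gamma_n(A)/(s\sigma_rn^2)$ between $1/5$ and $1/2$. We do not know whether this ratio tends to $1/2$ for every $r$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bccgu} J. Blasiak, T. Church, H. Cohn, J. A. Grochow and C. Umans. Which groups are amenable to proving exponent two for matrix multiplication? arXiv:1712.02302, 2017.

\bibitem{btk} N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde (2)} 23, 1951.

\bibitem{cm} A. Cohen and G. Moshkovitz. Structure vs.\ randomness for bilinear maps. \emph{Discrete Analysis}, 2022. arXiv:2102.04657.

\bibitem{clp} E. Croot, V. F. Lev and P. P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. \emph{Ann. of Math.} 185, 2017.

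\bibitem{derksen} H. Derksen. The $G$-stable rank for tensors and the cap set problem. \emph{Algebra \& Number Theory} 16, 2022.

\bibitem{dm} H. Derksen and V. Makam. On non-commutative rank and tensor rank. arXiv:1606.06701, 2016.

\bibitem{dj} D. \v Z. Djokovi\'c and C. R. Johnson. Unitarily achievable zero patterns and traces of words in $A$ and $A^*$. \emph{Linear Algebra Appl.} 421, 2007.

\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{eg} J. S. Ellenberg and D. Gijswijt. On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. \emph{Ann. of Math.} 185, 2017.

\bibitem{fr} M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.} 52, 2004.

\bibitem{gutin} R. Gutin. Unitary canonical forms over Clifford algebras, and an observed unification of some real-matrix decompositions. arXiv:2208.04272, 2022.

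\bibitem{gutin-conj} R. Gutin. A conjecture concerning $*$-algebras that unifies some matrix decompositions. arXiv:2308.04513, 2023.

\bibitem{thesis} R. Gutin. \emph{Automating the Derivation of Advanced Algorithms in Numerical Linear Algebra using Associative Algebras with Involution}. PhD thesis, Imperial College London. arXiv:2611.14831, 2026.

\bibitem{iqs} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam. Non-commutative Edmonds' problem and matrix semi-invariants. \emph{Comput. Complexity} 26, 2017.

\bibitem{kempf} G. R. Kempf. Instability in invariant theory. \emph{Ann. of Math.} 108, 1978.

\bibitem{kmz} S. Kopparty, G. Moshkovitz and J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. \emph{35th Computational Complexity Conference}, 2020.

\bibitem{lam} T. Y. Lam. \emph{A First Course in Noncommutative Rings}. Second edition, Springer, 2001.

\bibitem{ns} E. Naslund and W. Sawin. Upper bounds for sunflower-free sets. \emph{Forum Math. Sigma} 5, 2017.

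\bibitem{sergeichuk} V. V. Sergeichuk. Unitary and Euclidean representations of a quiver. \emph{Linear Algebra Appl.} 278, 1998. arXiv:0709.2444.

\bibitem{watanabe} J. Watanabe. The Dilworth number of Artinian rings and finite posets with rank function. \emph{Adv. Stud. Pure Math.} 11, 1987.

\end{thebibliography}

\end{document}
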